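# Superquadratic Convergence of a Globalized Newton Method at Regular Solutions of Constrained Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsekas globalized Newton's method for constrained optimization by descent on a differentiable exact penalty function. For three times continuously differentiable data and a sufficiently large penalty parameter, his method converges quadratically at solutions satisfying linear independence and second-order sufficiency. We show that, under the same assumptions, a correction built from past Hessians makes the convergence $Q$-superquadratic. It needs no third derivatives and no additional evaluation points. If the third derivatives are Hölder continuous with a known exponent $\theta$, and there are $\nu\ge1$ more variables than constraints, the $R$-order is at least the root $t_\nu>2$ of $t^\nu(t-2)=\theta$. Nothing is assumed about the directions of the steps. On this class of problems, no deterministic method using second-order information at one point per iteration can guarantee an order above $t_{\max\{\nu-1,1\}}$. The convergence results extend to inequality constraints under strict complementarity.

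**Key Words.** Constrained minimization, Newton's method, differentiable exact penalty functions, iterations with memory, order of convergence.

## 1. Introduction

Let $f:R^n\to R$ and $h:R^n\to R^m$ be three times continuously differentiable. We study the problem

$$\text{(ECP)}\qquad \text{minimize } f(x),\quad\text{subject to } h(x)=0.$$

Write $z=(x,\lambda)$ and $L(z)=f(x)+\lambda'h(x)$, and call $z^*$ a *K–T pair* if $\nabla L(z^*)=0$. The Newton step for this equation is

$$d_k=(\Delta x_k,\Delta\lambda_k)=-[\nabla^2L(z_k)]^{-1}\nabla L(z_k).\tag{1}$$

The following standard condition implies that $\nabla^2L(z^*)$ is invertible.

**Assumption S.** The matrix $\nabla h(x^*)$ has rank $m$, and $\nabla^2_{xx}L(z^*)$ is positive definite on the null space of $\nabla h(x^*)'$.

Bertsekas (Ref. 1) combined (1) with steepest descent and a line search on the penalty function of Di Pillo and Grippo (Ref. 2),

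$$P(z)=L(z)+(c/2)|h(x)|^2+(\alpha/2)|\nabla_xL(z)|^2,\qquad c>0,\ \alpha>0.\tag{2}$$

His main result (Ref. 1, Proposition 3.1) states that all limit points are critical points of $P$. It also states that, if a limit point $z^*$ is a K–T pair satisfying Assumption S and $c$ is large enough, then $z_k\to z^*$, unit steps are eventually taken, and the errors $e_k=|z_k-z^*|$ satisfy

$$\limsup_{k\to\infty}\,e_{k+1}/e_k^2<\infty.\tag{3}$$

Later work has weakened the hypotheses and strengthened the global guarantees. Facchinei and Lucidi (Ref. 3) treat inequalities without strict complementarity. Wright (Ref. 4) dispenses with constraint qualifications, as do Izmailov, Solodov, and Uskov (Ref. 5), who use the function (2). Dimou and O'Neill (Ref. 6) combine fast local convergence with an $O(\epsilon^{-3/2})$ complexity bound. The local rates in these papers are at best quadratic.

For the step (1), nothing better is true. If $f(x)=x_1^2/2+x_1^3/6$ and $h(x)=x_2$, Newton's method maps $x_1$ to $x_1^2/(2+2x_1)$, and the ratio in (3) tends to $1/2$.

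Our aim is to improve the rate itself, while still evaluating $f$, $h$, and their first two derivatives at one point per iteration near the solution. We correct (1) by means of the Hessians at earlier iterates. Under the hypotheses of Ref. 1, we retain global convergence and unit steps, and replace (3) by

$$\lim_{k\to\infty}e_{k+1}/e_k^2=0.\tag{4}$$

The correction has a parameter $\theta\in(0,1]$. For an integer $j\ge1$, let $t_j$ be the unique root greater than 2 of

$$t^j(t-2)=\theta.$$

If the third derivatives are Hölder continuous with exponent $\theta$, and $\nu=n-m\ge1$, we prove in addition that, for some $\kappa>0$ and all large $k$,

$$e_k\le\exp(-\kappa\,t_\nu^{\,k}).\tag{5}$$

Thus the $R$-order is at least $t_\nu$. On the same class, no deterministic method with this information can guarantee an order above $t_{\max\{\nu-1,1\}}$. So (5) is optimal for $\nu=1$. For $\nu\ge2$, we do not determine the optimal order exactly, but we determine its excess over 2 within a factor of 2.21.

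The use of memory to raise the order is classical in one variable, where the value $t_1=1+\sqrt2$ for $\theta=1$ is familiar; see Traub (Ref. 7) and Brent, Winograd, and Wolfe (Ref. 8). In several variables, the classical order estimates for sequential secant methods assume uniformly linearly independent steps (Ref. 9, Chapter 11). Woźniakowski (Ref. 10) showed that memory does not raise the maximal order of stationary iterations in several variables when the earlier points may be in arbitrary position. Our estimate (5) is of a different kind, since it accumulates gains over the whole sequence.

Feng and Schnabel (Ref. 11) use models built from past iterates for (ECP), with a view to singular problems. The work closest to ours is that of Welzel and Hauser (Ref. 12), from whom we take the idea of estimating third derivatives by secant conditions on Hessians. They prove convergence of their estimates for uniformly linearly independent steps, and a property of Dennis–Moré type. A property of that type also underlies (4). To our knowledge, neither (4) for merely continuous third derivatives, nor an order above 2 that depends only on $n-m$ and $\theta$ and needs no condition on the steps, has been established before.

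Section 2 defines the corrected step and proves (4) and (5). Section 3 contains the globalized method and the main result, Proposition 3.1. It also treats inequality constraints and a variation that uses only $\nabla^2L$, rather than the individual Hessians. Section 4 limits the attainable order, and Section 5 discusses cost.

Our notation is as follows. A prime denotes transposition, and $\nabla h$ is the $n\times m$ matrix of constraint gradients. We put $\Phi=(f,h):R^n\to R^{m+1}$ and write $D^j\Phi$ for its derivatives. A *tensor* $T$ is a symmetric trilinear map on $R^n$ with values in $R^{m+1}$, and $T[u]$ is the bilinear map obtained by fixing one argument. The Euclidean norm of any array is $|\cdot|$. The letter $C$ denotes positive constants that do not depend on $k$ and may change from one occurrence to the next.

## 2. A Correction of the Newton Step

In this section, $m=0$ is allowed, and $z^*$ is any K–T pair at which $\nabla^2L(z^*)$ is invertible. We put $T^*=D^3\Phi(x^*)$.

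**Estimation of Third Derivatives.** Let $z_0,\dots,z_k$ be given, with $\nabla^2L(z_k)$ invertible. Put $s_i=x_{i+1}-x_i$ and $I_k=\{i<k\mid s_i\ne0\}$. For $i\in I_k$, define

$$u_i=s_i/|s_i|,\qquad Y_i=[D^2\Phi(x_{i+1})-D^2\Phi(x_i)]/|s_i|,\qquad w_i=(i+1)|s_i|^\theta.$$

Our principal estimate of $T^*$ is the tensor $\hat T_k$ minimizing the strictly convex quadratic function

$$\Psi_k(T)=|T|^2+\sum_{i\in I_k}w_i^{-2}\,|T[u_i]-Y_i|^2.\tag{6}$$

These weights suit Hölder continuous third derivatives. To cover merely continuous ones, we add a safeguard.

If $I_k$ is empty or $\Delta x_k=0$, set $T_k=0$. Otherwise, let $\hat u_k=\Delta x_k/|\Delta x_k|$, and let $i(k)$ attain the minimum in

$$\delta_k=\min_{i\in I_k}\{|\hat u_k-u_i|+w_i\}.$$

Let $\tilde T_k$ be the tensor of least norm with $\tilde T_k[u_{i(k)}]=Y_{i(k)}$. In an orthonormal basis beginning with $u_{i(k)}$, its entries having an index 1 are prescribed by $Y_{i(k)}$, and the others vanish. Hence $|\tilde T_k|\le\sqrt3\,|Y_{i(k)}|$. Set $T_k=\hat T_k$ if

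$$|\hat T_k|\le|d_k|^{-1/4}\quad\text{and}\quad|(\hat T_k-\tilde T_k)[\hat u_k]|\le\delta_k^{1/2},\tag{7}$$

and $T_k=\tilde T_k$ otherwise.

**The Corrected Step.** Define the cubic model $\Phi_k=(f_k,h_k)$ by

$$\Phi_k(x_k+s)=\Phi(x_k)+D\Phi(x_k)[s]+\tfrac12D^2\Phi(x_k)[s,s]+\tfrac16T_k[s,s,s],$$

and let $L_k(z)=f_k(x)+\lambda'h_k(x)$. Starting with $p^0=0$, compute

$$p^{j+1}=p^j-[\nabla^2L(z_k)]^{-1}\nabla L_k(z_k+p^j),\qquad j=0,\dots,4.\tag{8}$$

The *corrected step* is $\hat p_k=p^5$. Note that $p^1=d_k$. The five systems share one matrix and require no new evaluation of $f$ or $h$.

We write $K_k=1+|T_k|$ and $E_k=T_k-T^*$.

**Lemma 2.1.** For every $\bar K>0$, there are a neighborhood of $z^*$ and constants $C$ with the following property. Suppose that $z_k\ne z^*$ lies in the neighborhood and $|Y_i|\le\bar K$ for all $i\in I_k$. Let $z^+=z_k+\hat p_k$, let $s$ be the $x$-component of $\hat p_k$, and let $\omega_k$ be the maximum of $|D^3\Phi-T^*|$ on the segment $[x_k,x_k+s]$. Then

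$$K_k\le Ce_k^{-1/4},\qquad|s-\Delta x_k|\le CK_ke_k|\Delta x_k|\le|\Delta x_k|/2,\tag{9}$$

$$|z^+-z^*|\le C|\nabla L(z^+)|\le CK_ke_k|s|\le Ce_k^{7/4}.\tag{10}$$

Moreover, for every unit vector $y\in R^n$,

$$|y'\nabla_xL(z^+)|\le C\{|E_k[s,s,y]|+\omega_k|s|^2+(K_ke_k)^5|s|\},\tag{11}$$

$$|h(x_k+s)|\le C\{|E_k[s,s,s]|+\omega_k|s|^3+(K_ke_k)^5|s|\}.\tag{12}$$

**Proof.** Near $z^*$, the inverse of $\nabla^2L$ is bounded, and $|\nabla L(z)|$ lies between two positive multiples of $|z-z^*|$. So $|d_k|$ is comparable to $e_k$. The bound on $K_k$ follows from (7) and $|\tilde T_k|\le\sqrt3\bar K$. In particular, $K_ke_k$ is as small as we wish.

Let

$$G(p)=\nabla L_k(z_k+p)-\nabla L(z_k)-\nabla^2L(z_k)p.$$

The functions $L_k$ and $L$ agree to second order at $z_k$, and $L_k$ is affine in $\lambda$. Hence, for $p=(p_x,p_\lambda)$ with $|p|\le1$,

$$|G(p)|\le CK_k|p_x||p|,\qquad|DG(p)|\le CK_k|p|.$$

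Iteration (8) reads $p^{j+1}=d_k-[\nabla^2L(z_k)]^{-1}G(p^j)$. By induction,

$$|p^j-d_k|\le CK_ke_k|\Delta x_k|\le|\Delta x_k|/2,\qquad j=1,\dots,5,$$

which proves (9).

Next, $\nabla L_k(z_k+p^j)=G(p^j)-G(p^{j-1})$. For $j=1$, this has norm at most $CK_ke_k|\Delta x_k|$. For $j\ge2$, its norm is at most

$$CK_ke_k|p^j-p^{j-1}|\le CK_ke_k|\nabla L_k(z_k+p^{j-1})|.$$

Since $|\Delta x_k|\le2|s|$, we obtain $|\nabla L_k(z^+)|\le C(K_ke_k)^5|s|$.

By Taylor's theorem,

$$D(\Phi_k-\Phi)(x_k+s)[y]=\tfrac12E_k[s,s,y]+O(\omega_k|s|^2),$$

$$(\Phi_k-\Phi)(x_k+s)=\tfrac16E_k[s,s,s]+O(\omega_k|s|^3).$$

The multiplier in $z^+$ is bounded, so (11) and (12) follow. They imply (10), because $|E_k|\le CK_k$, $\omega_k\le C$, and $|s|\le Ce_k$. □

**Superquadratic Convergence.** Call $\{z_k\}$ a *corrected Newton sequence* if $z_k\to z^*$ and, for all large $k$, we have $z_k\ne z^*$ and $z_{k+1}=z_k+\hat p_k$. Its early terms are arbitrary.

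Such a sequence is bounded, so the $Y_i$ are bounded and Lemma 2.1 applies for large $k$, with $s=s_k$. By (9) and (10), both $s_k$ and $\Delta x_k$ are eventually nonzero, and $e_k$ decreases doubly exponentially. In particular, $w_k\to0$. Since $Y_k$ is the average of $D^3\Phi[u_k]$ over $[x_k,x_{k+1}]$, we also have, for large $k$,

$$|Y_k-T^*[u_k]|\le\omega_k\to0.\tag{13}$$

**Proposition 2.1.** Every corrected Newton sequence satisfies $\delta_k\to0$ and (4).

**Proof.** Suppose that $\delta_k\ge\delta>0$ along a subsequence. We may assume that $\hat u_k$ converges along it. By (9), $|u_k-\hat u_k|\le CK_ke_k\to0$. Thus $|\hat u_k-u_i|+w_i<\delta$ for large indices $i<k$ of the subsequence, a contradiction. Hence $\delta_k\to0$.

Since $0<w_{i(k)}\le\delta_k$, we have $i(k)\to\infty$. The tensors $\tilde T_k$ are bounded, so (13) gives

$$|(\tilde T_k-T^*)[\hat u_k]|\le\omega_{i(k)}+C\delta_k\to0.$$

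By (7), $|E_k[\hat u_k]|\to0$, whichever estimate is chosen. Consequently,

$$|E_k[u_k]|\le|E_k[\hat u_k]|+CK_k^2e_k\to0.$$

Finally, (9)–(12) yield

$$e_{k+1}\le Ce_k^2\{|E_k[u_k]|+\omega_k+e_k^{11/4}\}=o(e_k^2).\qquad\square$$

**Order of Convergence.** We now impose the following condition, in which $\theta$ is the parameter of the weights $w_i$. For four times continuously differentiable data, it holds with $\theta=1$.

**Assumption H.** For $x$ near $x^*$, we have $|D^3\Phi(x)-T^*|\le C|x-x^*|^\theta$.

The next lemma uses the symmetry of $E_k$ to distribute its smallness equally among its three arguments. This will allow us to disregard the components of the steps normal to the constraints.

**Lemma 2.2.** Let $\{z_k\}$ be a corrected Newton sequence, and let Assumption H hold. For all large $k$, we have $\omega_k\le C|s_k|^\theta$, $T_k=\hat T_k$, and $K_k\le C$. Furthermore, there is a norm $N_k$ on $R^n$ such that

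$$N_k(y)\le|y|,\qquad N_k(u_i)\le w_i^{1/3}\quad(i\in I_k),\tag{14}$$

$$|E_k[y_1,y_2,y_3]|\le CN_k(y_1)N_k(y_2)N_k(y_3).\tag{15}$$

**Proof.** By (10), $|x_{k+1}-x^*|=o(|s_k|)$. So the segment $[x_k,x_{k+1}]$ eventually lies within $2|s_k|$ of $x^*$, and $\omega_k\le C|s_k|^\theta$. By (13), all but finitely many terms of the sum in $\Psi_k(T^*)$ are at most $C(i+1)^{-2}$. Hence $\Psi_k(T^*)\le C$.

Put $E=\hat T_k-T^*$. Since $\Psi_k(\hat T_k)\le\Psi_k(T^*)$, the triangle inequality gives

$$|E|^2+\sum_{i\in I_k}w_i^{-2}|E[u_i]|^2\le4\Psi_k(T^*)\le C.\tag{16}$$

Thus $E$ and $\tilde T_k-T^*$ are both bounded, and both are $O(w_{i(k)})$ when applied to $u_{i(k)}$. They are therefore $O(\delta_k)$ when applied to $\hat u_k$. Since $\delta_k\to0$ and $d_k\to0$, the test (7) is eventually passed. So $E_k=E$ and $K_k\le C$.

Define

$$M_k=I+\sum_{i\in I_k}w_i^{-2}u_iu_i',\qquad N_k(y)=|M_k^{-1/6}y|.$$

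We have $M_k\ge I$, which gives the first part of (14). We also have $M_k\ge w_i^{-2}u_iu_i'$, which implies $u_i'M_k^{-1}u_i\le w_i^2$. By Jensen's inequality,

$$N_k(u_i)^2=u_i'M_k^{-1/3}u_i\le(u_i'M_k^{-1}u_i)^{1/3}\le w_i^{2/3}.$$

Finally, take an orthonormal eigenbasis of $M_k$, with eigenvalues $\zeta_1,\dots,\zeta_n$. The left side of (16) equals $\sum_{i,j,l}\zeta_i|E_{ijl}|^2$. By the inequality of arithmetic and geometric means and the symmetry of $E$,

$$\sum_{i,j,l}(\zeta_i\zeta_j\zeta_l)^{1/3}|E_{ijl}|^2\le\sum_{i,j,l}\tfrac13(\zeta_i+\zeta_j+\zeta_l)|E_{ijl}|^2\le C.$$

The Cauchy–Schwarz inequality now gives (15). □

An individual step may gain little over Newton's method, because it may point in a direction about which little is known. Such a step, however, greatly increases a certain determinant, whose total growth is limited. This device is familiar from least-squares estimation; see Lai and Wei (Ref. 13).

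**Proposition 2.2.** If Assumption H holds and $\nu=n-m\ge1$, every corrected Newton sequence satisfies (5).

**Proof.** Let $\mathscr C$ be the null space of $\nabla h(x^*)'$, let $\Pi$ be the orthogonal projection on $\mathscr C$, and put $Q=I-\Pi$. Invertibility of $\nabla^2L(z^*)$ implies that $\dim\mathscr C=\nu$ and that $\Pi\nabla^2_{xx}L(z^*)$ is one-to-one on $\mathscr C$. Linearizing $h$ and $\Pi\nabla_xL$ at $z^*$, we obtain, for $z$ near $z^*$,

$$\begin{aligned}|Q(x-x^*)|&\le C\{|h(x)|+|z-z^*|^2\},\\ |x-x^*|&\le C\{|\Pi\nabla_xL(z)|+|h(x)|+|z-z^*|^2\}.\end{aligned}\tag{17}$$

*Step 1. A majorizing sequence.* Fix a large index $k_0$; the constants in this step do not depend on it. Put $r_i=1$ for $i<k_0$ and $r_{k_0}=e_{k_0}^{1/2}$, and write $\rho_i=r_i^{\theta/3}$. For $k\ge k_0$, define recursively

$$v_k=\Pi s_k/r_k,\qquad B_k=I+\sum_{k_0\le i<k}\rho_i^{-2}v_iv_i',$$

$$q_k=(\rho_k^2+v_k'B_k^{-1}v_k)^{1/2},\qquad\eta_k=\max\{\rho_{k-\nu},\ \lambda_{\min}(B_k)^{-1/2}\},$$

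$$b_k=r_k^2q_k^2\eta_k,\qquad r_{k+1}=k^4b_k.\tag{18}$$

Here $B_k$ is regarded as an operator on $\mathscr C$, and $\lambda_{\min}$ denotes the least eigenvalue. We claim that, for all $k\ge k_0$,

$$r_k\le\min\{2^{-k},r_{k-1}^{3/2}\},\qquad|s_k|\le r_k,\qquad|Qs_k|\le\rho_kr_k,\qquad e_k\le r_k^{2/3}.\tag{19}$$

For $k=k_0$, this follows from the doubly exponential decay of $e_k$ and from $|s_{k_0}|\le2e_{k_0}\le r_{k_0}^{4/3}$.

Assume (19) up to $k$. Then $|v_k|\le1$, so $\rho_k\le q_k\le\sqrt2\,\eta_k$ and $\rho_k\le\eta_k\le1$. It follows that

$$r_k^3\le r_k^{2+\theta}\le b_k\le2r_k^2.\tag{20}$$

In particular, $r_{k+1}\le2k^4r_k^2\le r_k^{3/2}\le2^{-k-1}$.

For $k_0\le i<k$, (14) and (19) give

$$N_k(v_i)\le(N_k(s_i)+|Qs_i|)/r_i\le2k^{1/3}\rho_i.$$

Let $y\in\mathscr C$ and $\bar y=B_k^{-1}y$, so that $y=\bar y+\sum_i\rho_i^{-2}(v_i'\bar y)v_i$. By the triangle and Cauchy–Schwarz inequalities,

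$$N_k(y)\le|\bar y|+2k^{1/3}\sum_i\rho_i^{-1}|v_i'\bar y|\le2k(\bar y'B_k\bar y)^{1/2}=2k(y'B_k^{-1}y)^{1/2}.$$

Consequently, $N_k(y)\le2k\eta_k$ for unit vectors $y\in\mathscr C$, and

$$N_k(s_k)\le r_kN_k(v_k)+|Qs_k|\le3kr_kq_k.$$

We insert these bounds in (15), and then in (11) and (12). The other terms there are controlled by (20), together with $\omega_k\le Cr_k^\theta$ and $(K_ke_k)^5|s_k|\le Cr_k^4$. The result is

$$|\Pi\nabla_xL(z_{k+1})|\le Ck^3b_k,\qquad|h(x_{k+1})|\le Ck^3r_kb_k.$$

Since $E_k$ is bounded, (10)–(12) also give $e_{k+1}\le Cr_k^2$, whence $e_{k+1}^2\le Cr_kb_k$. By (17),

$$|x_{k+1}-x^*|\le Ck^3b_k,\qquad|Q(x_{k+1}-x^*)|\le Ck^3r_kb_k.$$

By (10), $|x_{k+2}-x^*|\le Ce_{k+1}|s_{k+1}|\le Cr_k^2|s_{k+1}|$. Thus, if $k_0$ is large enough,

$$|s_{k+1}|\le Ck^3b_k\le r_{k+1},\qquad|Qs_{k+1}|\le Ck^3r_kb_k\le r_kr_{k+1}.$$

Finally, $r_{k+1}\ge k^4r_k^3$ by (20). This implies both $r_k\le\rho_{k+1}$ and $e_{k+1}\le Cr_k^2\le r_{k+1}^{2/3}$. The induction is complete.

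*Step 2. The determinant.* From now on, sums and products start at $i=k_0$. The formula for the determinant of a rank-one update gives

$$\det B_{k+1}=\prod_{i\le k}q_i^2/\rho_i^2.$$

Let $k\ge k_0+\nu$ and $1\le j\le\nu$. On the subspace orthogonal to the $j-1$ most recent vectors $v_i$, the quadratic form of $B_{k+1}$ is at most $(k+1)\rho_{k+1-j}^{-2}|y|^2$. By the minimax principle, the $j$th largest eigenvalue of $B_{k+1}$ is at most $(k+1)\rho_{k+1-j}^{-2}$. The case $j=\nu$ and the definition of $\eta_{k+1}$ show that the least eigenvalue is also at most $(k+1)\eta_{k+1}^{-2}$.

Put $\ell_i=\log(\eta_i/\rho_{i-\nu})\ge0$. Multiplying the eigenvalue bounds, we obtain

$$\prod_{i\le k}q_i^2\le(k+1)^\nu\exp(-2\ell_{k+1})\prod_{i\le k-\nu}\rho_i^2.\tag{21}$$

*Step 3. A linear recurrence.* Put $a_i=-\log r_i$. By (18),

$$a_{i+1}-a_i=a_i-2\log q_i+(\theta/3)a_{i-\nu}-\ell_i-4\log i.$$

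Summation and (21) yield

$$a_{k+1}\ge\sum_{i\le k}(a_i-\ell_i)+\theta\sum_{i\le k-\nu}a_i+2\ell_{k+1}-Ck^2.$$

Since $\ell_i\ge0$, the sums $A_k=\sum_{i\le k}(a_i-\ell_i)$ satisfy

$$A_{k+1}\ge2A_k+\theta A_{k-\nu}-Ck^2.$$

Because $\eta_i\le1$, we have $\ell_i\le a_i/3$. By (19), $a_{i+1}\ge(3/2)a_i$. Hence $(2/3)a_k\le A_k\le3a_k$, and the numbers $\epsilon_k=Ck^2/A_k$ are summable. For large $k$,

$$A_{k+1}\ge(1-\epsilon_k)(2A_k+\theta A_{k-\nu}).$$

Now $t_\nu^{k+1}=2t_\nu^k+\theta t_\nu^{k-\nu}$. So the positive quantity $\min_{k-\nu\le i\le k}A_i/t_\nu^i$ is multiplied by at least $1-\epsilon_k$ when $k$ increases by one, and it stays bounded away from zero. Since $e_k\le\exp(-2a_k/3)\le\exp(-2A_k/9)$, this proves (5). □

## 3. The Corrected Step in a Descent Method for the Exact Penalty Function

Fix $\sigma\in(0,\frac12)$, $\beta\in(0,1)$, $\gamma>0$, and a positive-definite matrix $D$. The method stops if $\nabla P(z_k)=0$. Otherwise, if $\nabla^2L(z_k)$ is invertible, let $p_k$ be the first of the two vectors $\hat p_k$, $d_k$ that satisfies

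$$-p'\nabla P(z_k)\ge\gamma\max\{|p|,|\nabla P(z_k)|\}^3.\tag{22}$$

If the matrix is singular or neither vector qualifies, let $p_k=-D\nabla P(z_k)$. Then set

$$z_{k+1}=z_k+\beta^{j_k}p_k,\tag{23}$$

where $j_k$ is the least integer $j\ge0$ such that

$$P(z_k)-P(z_k+\beta^jp_k)\ge-\sigma\beta^jp_k'\nabla P(z_k).\tag{24}$$

This is the scheme of Ref. 1 with two changes. The corrected step is tried first, and (22) includes $|p|$, as in Ref. 14, to keep the directions bounded.

We use one known fact (Ref. 2; Ref. 1, Proposition 2.1(b)). If a K–T pair $z^*$ satisfies Assumption S and $\alpha>0$, there is a $\bar c(\alpha)$ such that $\nabla^2P(z^*)$ is positive definite for all $c\ge\bar c(\alpha)$.

**Proposition 3.1.** Let $\{z_k\}$ be an infinite sequence generated by (22)–(24).

(a) All limit points of $\{z_k\}$ are critical points of $P$.

(b) Suppose that a limit point $z^*$ is a K–T pair satisfying Assumption S, and that $c\ge\bar c(\alpha)$. Then $z_k\to z^*$, and $z_{k+1}=z_k+\hat p_k$ for all large $k$. The latter holds for all $k$ if $z_0$ is close enough to $z^*$. Moreover,

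$$\lim_{k\to\infty}\frac{|z_{k+1}-z^*|}{|z_k-z^*|^2}=0.$$

(c) If, in addition, Assumption H holds and $\nu=n-m\ge1$, there is a $\kappa>0$ such that $|z_k-z^*|\le\exp(-\kappa t_\nu^k)$ for all large $k$.

**Proof.** (a) Whichever direction is chosen,

$$|p_k|\le\max\{(|\nabla P(z_k)|/\gamma)^{1/2},\ |D|\,|\nabla P(z_k)|\}.\tag{25}$$

Suppose that a subsequence converges to $\bar z$ with $\nabla P(\bar z)\ne0$. By (25), we may assume that $p_k\to\bar p$ along it. By (22) and the positive definiteness of $D$, we have $\bar p'\nabla P(\bar z)<0$.

Since $P(z_k)$ decreases to $P(\bar z)$, (24) forces $\beta^{j_k}\to0$ along the subsequence. So (24) eventually fails for $j=j_k-1$. Dividing the reversed inequality by $\beta^{j_k-1}$ and passing to the limit, we get $(1-\sigma)\bar p'\nabla P(\bar z)\ge0$, a contradiction.

(b) We have $\nabla P(z^*)=0$. Choose a closed ball $U$ about $z^*$ on which $P$ is strongly convex, and let

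$$U_\epsilon=\{z\in U\mid P(z)<P(z^*)+\epsilon\}.$$

For small $\epsilon>0$, (25) shows that a step from $U_\epsilon$ ends in $U$. By descent, it ends in $U_\epsilon$. The sequence therefore enters $U_\epsilon$ and remains there. The only critical point in $U$ is $z^*$, so $z_k\to z^*$ by (a).

The $Y_i$ are now bounded, and Lemma 2.1 gives $z_k+\hat p_k-z^*=o(e_k)$. With $H=\nabla^2P(z^*)$ and $v=z_k-z^*$, it follows that

$$-\hat p_k'\nabla P(z_k)=v'Hv+o(e_k^2),\qquad P(z_k)-P(z_k+\hat p_k)=\tfrac12v'Hv+o(e_k^2).$$

The right side of (22) is $O(e_k^3)$, and $\sigma<\frac12$. Hence $\hat p_k$ eventually satisfies (22), and also (24) with $j=0$.

If $z_0\in U_\epsilon$, all iterates lie in $U$, so the bound on the $Y_i$ and the estimates above are uniform. For small $\epsilon$, both tests then hold from the first iteration.

Thus $\{z_k\}$ is a corrected Newton sequence, and Proposition 2.1 applies.

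(c) This follows from Proposition 2.2. □

Once unit steps are accepted, the only trial point of the line search is the next iterate. Each iteration then evaluates $\Phi$, $D\Phi$, and $D^2\Phi$ at exactly one new point.

**Extension to Inequality Constraints.** Consider minimizing $f(x)$ subject to $g_j(x)\le0$, $j=1,\dots,r$, with three times continuously differentiable data. Let $z=(x,\mu)$, $L=f+\mu'g$, and $\tilde\mu_j=\mu_j+2\alpha\mu_j^2$. The penalty function of Ref. 1, Eqs. (33)–(34), is

$$P^+(z)=f(x)+\frac\alpha2|\nabla_xL(z)|^2+\sum_{j=1}^r\Big\{\frac{\max\{0,\tilde\mu_j+cg_j(x)\}^2-\tilde\mu_j^2}{2c}-2\alpha\mu_j^2g_j(x)\Big\}.$$

Following Ref. 1, we treat the constraints in $J(z)=\{j\mid\tilde\mu_j+cg_j(x)>0\}$ as equalities. We compute $d_k$ and $\hat p_k$ for the resulting equality constrained problem, and complete both vectors with the components $-\mu_j$ for $j\notin J(z_k)$. We then apply (22)–(24) to $P^+$.

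Let $z^*$ be a K–T pair of the inequality constrained problem, with active set $J^*$. Assume that $\mu_j^*>0$ for $j\in J^*$, and that Assumption S holds for the constraints in $J^*$. Then $P^+$ is twice continuously differentiable near $z^*$, and $\nabla^2P^+(z^*)$ is positive definite for all large $c$ (Ref. 1, Section 2).

**Proposition 3.2.** For this method, part (a) of Proposition 3.1 holds with $P^+$ in place of $P$. Parts (b) and (c) hold for $z^*$ and $c$ as just described, with $\Phi=(f,g)$ in Assumption H and $\nu=n-|J^*|$.

**Proof.** The proof of (a) needs only continuous differentiability of $P^+$. The proof that $z_k\to z^*$ is also unchanged.

Near $z^*$, we have $J(z)=J^*$. A full step sets the inactive multipliers to their exact value zero, and Lemma 2.1 applies to the remaining variables. So $z_k+\hat p_k-z^*=o(e_k)$, and unit corrected steps are accepted as before. From then on, the inactive multipliers vanish, and the remaining variables form a corrected Newton sequence for the constraints in $J^*$. Propositions 2.1 and 2.2 complete the proof. □

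**A Variation Using Only the Hessian of the Lagrangian.** The step above uses the Hessians of $f$ and the $h_i$ separately, whereas (1) uses only $\nabla^2L(z_k)$. To work with the latter alone, apply the construction of Section 2 to $L$, regarded as an unconstrained function of $n+m$ variables. That is, replace $x$ by $z$ and $\Phi$ by $L$.

**Proposition 3.3.** With this corrected step, Proposition 3.1 holds for (ECP), with $n+m$ in place of $\nu$ in part (c).

**Proof.** Section 2 allows $m=0$ and requires only a critical point with invertible Hessian. Under Assumption S, $z^*$ is such a point for $L$. Assumption H for $(f,h)$ implies Assumption H for $L$. So the results of Section 2 hold with $n+m$ in place of $\nu$, and the proof of Proposition 3.1 is unchanged. □

Thus (4) holds with exactly the information and hypotheses of Ref. 1.

## 4. A Limit on the Attainable Order

By a *second-order method* we mean any deterministic rule that selects $x_{k+1}$ from $x_0$ and the values of $\Phi$, $D\Phi$, and $D^2\Phi$ at $x_0,\dots,x_k$. Memory and arithmetic are unrestricted, and every evaluation point counts as an iterate. The method of Section 3 is of this kind. In the setting of Proposition 3.1(c), it rejects only finitely many trial points, and counting them does not affect the order.

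The proof below constructs the problem in response to the method, as is done in one variable in Ref. 8.

**Proposition 4.1.** Let $\nu=n-m\ge1$, $\theta\in(0,1]$, and $j=\max\{\nu-1,1\}$. For every second-order method, every $x_0$, and every $r_0\in(0,1]$, there is a problem (ECP) with the following properties.

(a) The constraints are affine, and $D^3f$ is bounded and Hölder continuous with exponent $\theta$.

(b) There is a unique K–T pair. It satisfies Assumption S, and $|x_0-x^*|\le3r_0$.

(c) For some $\kappa>0$, the iterates satisfy $|x_k-x^*|\ge\exp(-\kappa t_j^k)$ for all $k$.

**Proof.** Let $h(x)$ consist of the last $m$ coordinates of $x-x_0$, and let $f$ depend only on the first $\nu$ coordinates. After projecting the iterates on these coordinates, it suffices to construct a strongly convex $f$ on $R^\nu$, with no constraints.

Let $\epsilon_k=2^{-k}\epsilon$, where $\epsilon\in(0,1/16]$ is a small constant depending only on $\nu$. Put $r_i=r_0$ for $i<0$, and define

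$$r_{k+1}=\epsilon_kr_k^2r_{k-j}^\theta.\tag{26}$$

Let $\Lambda_k$ be the affine hull of the points $x_i$ with $i\ge0$ and $k-j<i\le k$.

We construct smooth functions $F_k$ with $\frac12I\le\nabla^2F_k\le2I$, such that $F_{k+1}$ agrees with $F_k$ to second order at $x_0,\dots,x_k$. Their minimizers $y_k$ will satisfy

$$\operatorname{dist}(y_k,\Lambda_k)\ge2r_k,\qquad|y_{k+1}-y_k|\le8r_{k+1}.\tag{27}$$

Since $r_{k+1}\le r_k/16$, these inequalities imply

$$|y_k-x_i|\ge r_i,\qquad0\le i\le k.\tag{28}$$

Start with $F_0(x)=\frac12|x-y_0|^2$, where $|y_0-x_0|=2r_0$. Given $F_k$, let $x_{k+1}$ be the point selected by the method from the data of $F_k$ at $x_0,\dots,x_k$.

There is a unit vector $v$ normal to both $\Lambda_k$ and $\Lambda_{k+1}$. Indeed, if $j=1$, both sets are points. Otherwise, both lie in the affine hull of at most $\nu$ points, and hence in one hyperplane. Choose the sign so that $v'(y_k-x_{k+1})\ge0$.

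Put $\rho=r_{k-j}$. Let $\pi(x)$ be $x$ minus its orthogonal projection on $\Lambda_k$, and write $\pi(y_k)=\delta u$, with $|u|=1$ and $\delta\ge2r_k$. With $\bar v=v-\frac23(u'v)u$, define the polynomial

$$\phi(x)=\begin{cases}v'(x-y_k),&\text{if }\delta>\rho,\\ \delta^{-2}[u'\pi(x)]^2\,\bar v'\pi(x),&\text{if }\delta\le\rho.\end{cases}$$

In both cases $\nabla\phi(y_k)=v$. In the second, this follows from $2(u'\bar v)u+\bar v=v$, since $u$ and $\bar v$ are normal to $\Lambda_k$. Because $\rho\ge r_k$ and $\delta\ge2r_k$, we also have in both cases

$$|D^l\phi(x)|\le Cr_k^{-2}\rho^{3-l},\qquad|x-y_k|\le\rho,\quad l=0,\dots,4.$$

Fix a smooth function $\chi$ with support in the open unit ball and equal to 1 near the origin. Set

$$\psi_k(x)=-4r_{k+1}\,\chi((x-y_k)/\rho)\,\phi(x),\qquad F_{k+1}=F_k+\psi_k.$$

By (28), the points $x_i$ with $i\le k-j$ lie outside the support of $\psi_k$. The other points among $x_0,\dots,x_k$ belong to $\Lambda_k$. If $\delta>\rho$, this set misses the support. If $\delta\le\rho$, then $\phi$ and its first two derivatives vanish on it. Thus $F_{k+1}$ and $F_k$ agree to second order at $x_0,\dots,x_k$.

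By (26), $|D^l\psi_k|\le C\epsilon_k\rho^{3+\theta-l}$ for $l\le4$, where $C$ depends only on $\nu$ and $\chi$. So the derivatives of $\psi_k$ up to order three are bounded by $C\epsilon_k$, and

$$|D^3\psi_k(x)-D^3\psi_k(\bar x)|\le C\epsilon_k\min\{\rho^\theta,\rho^{\theta-1}|x-\bar x|\}\le C\epsilon_k|x-\bar x|^\theta.\tag{29}$$

Since $\sum_k\epsilon_k=2\epsilon$, a small choice of $\epsilon$ ensures the required bounds on $\nabla^2F_{k+1}$.

We have $\nabla F_{k+1}(y_k)=-4r_{k+1}v$. Therefore $y_{k+1}-y_k=4r_{k+1}H^{-1}v$, where $H$ is the average of $\nabla^2F_{k+1}$ over $[y_k,y_{k+1}]$. It follows that $|y_{k+1}-y_k|\le8r_{k+1}$ and

$$\operatorname{dist}(y_{k+1},\Lambda_{k+1})\ge v'(y_{k+1}-x_{k+1})\ge4r_{k+1}v'H^{-1}v\ge2r_{k+1}.$$

This establishes (27).

Now let $f=F_0+\sum_k\psi_k$. By the derivative bounds and (29), $f$ is strongly convex and satisfies (a). It agrees with $F_k$ to second order at $x_0,\dots,x_k$, so the method applied to $f$ generates the same sequence. Its minimizer is $x^*=\lim y_k$. By (27) and (28), $|x_0-x^*|\le3r_0$ and $|x_k-x^*|\ge r_k$.

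Finally, $a_k=-\log r_k$ satisfies

$$a_{k+1}=2a_k+\theta a_{k-j}+\log(1/\epsilon_k).$$

Hence $\max_{k-j\le i\le k}a_i/t_j^i$ increases at step $k$ by at most $t_j^{-k-1}\log(1/\epsilon_k)$. These increments are summable, so $a_k\le\kappa t_j^k$. □

For $\nu=1$, Propositions 3.1 and 4.1 give the same order. For $\nu\ge2$, the best order that can be guaranteed lies in $[t_\nu,t_{\nu-1}]$, and

$$\frac{t_{\nu-1}-2}{t_\nu-2}=\frac{t_\nu^{\,\nu}}{t_{\nu-1}^{\,\nu-1}}<t_\nu<2.21.$$

Also, $t_j\to2$ as $\theta\to0$. So, when $m<n$, no second-order method can guarantee a fixed order above 2 for all three times continuously differentiable problems satisfying Assumption S. Some condition such as Assumption H is therefore necessary in Proposition 3.1(c).

## 5. Computational Considerations

The fit (6) requires no iterative solver. Let $W=\sum_{i\in I_k}w_i^{-2}\,u_i\otimes Y_i$. In an orthonormal eigenbasis of the matrix $M_k$ of Lemma 2.2, the normal equations are diagonal, and

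$$(\hat T_k)_{ijl}=\frac{W_{ijl}+W_{jli}+W_{lij}}{\zeta_i+\zeta_j+\zeta_l}.$$

Both $M_k$ and $W$ can be accumulated from one iteration to the next. With dense arrays, the fit costs $O((m+1)n^4)$ operations per iteration, and the safeguard (7) requires storage of the $Y_i$. The method thus spends arithmetic in order to extract more from each evaluation.

Table 1 lists the orders for Lipschitz continuous third derivatives.

**Table 1.** Orders of convergence for $\theta=1$.

| $n-m$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Newton's method (Ref. 1) | 2 | 2 | 2 | 2 | 2 |
| Guaranteed by Proposition 3.1 | 2.414 | 2.206 | 2.107 | 2.056 | 2.029 |
| Limit from Proposition 4.1 | 2.414 | 2.414 | 2.206 | 2.107 | 2.056 |

The excess $t_\nu-2$ behaves like $\theta2^{-\nu}$ for large $\nu$, and Proposition 4.1 shows that this decay is unavoidable for deterministic second-order methods. The gain in order is therefore greatest when the constraints leave few degrees of freedom, however large $n$ may be. All results here are asymptotic and assume exact arithmetic; we have not tested the method numerically.
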